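# Selfish Network Design by Flow Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closing some edges of a network can lower the latency of selfish traffic, but choosing the best edges to close is NP-hard. Fotakis, Kaporis, and Spirakis gave an approximation scheme for single-commodity networks with unit traffic, linear latencies, and polynomially many paths, all of polylogarithmic length. It finds a subnetwork and an $\varepsilon$-Nash flow on it whose path latencies exceed the best achievable equilibrium latency by at most $\varepsilon/2$. Their analysis samples paths at random. We show that it suffices to round each edge flow up or down. For linear latencies of slope at most $\alpha$ and paths of at most $D$ edges, this gives:

- A short proof of their theorem, at full strength, that uses no probability.
- A search over flows on $\max\{1,\lceil 2\alpha D/\varepsilon\rceil\}$ paths, where their argument needs on the order of $(\alpha D/\varepsilon)^2\log m$ paths in a network with $m$ edges.
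- An example showing that this number of paths cannot be reduced in the worst case.

## 1 Introduction

In *selfish routing*, one unit of traffic travels from a source $s$ to a destination $t$ in a directed network whose edges slow down as their load grows. The traffic consists of infinitesimal players, and it settles in a *Nash flow*, where every player takes a fastest path. Braess [5] observed that deleting an edge may leave all players better off. The *best subnetwork* problem asks which edges to keep so that the equilibrium latency is smallest.

**Motivation and Previous Work.** For linear latencies, Roughgarden [12] showed that approximating the best subnetwork within any constant factor below $4/3$ is NP-hard. Fotakis, Kaporis, and Spirakis [10] identified several tractable settings. We take their main theorem to be the additive approximation scheme for networks with few and short paths [10, Theorem 3]. Their other theorems follow by brief arguments from linear and convex programming, and we do not revisit them.

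The scheme searches all flows that are averages of $k$ paths. The real work is to show that, for small $k$, one of these flows is close to a Nash flow of the best subnetwork. Following Althöfer [1], the proof in [10] draws $k$ independent paths from that Nash flow. It applies the Chernoff–Hoeffding bound to each edge and takes a union bound, which gives an error of $O(\sqrt{\log m/k})$ per edge.

The closest later work that we know of is the thesis of Sergis [14], which improves the running time for certain classes of networks, and the paper of Dimos, Fotakis, Lianeas, and Sergis [6], which uses the approximate Carathéodory theorem (see Barman [3], who traces it to Maurey). Barman's proof is also by sampling, with a moment estimate in place of the tail bound; in the Euclidean norm, a variance computation is enough. Applied to the incidence vectors of the paths and followed by the Cauchy–Schwarz inequality, it gives $k=O(\alpha^2D^2/\varepsilon^2)$. We compare with this form of the argument, as we have not had access to the full texts of [6, 14].

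**Contribution.** Sampling treats paths as arbitrary sets of edges and makes no use of flow conservation. Using conservation, we can dispense with sampling. We multiply the Nash flow by $k$, round it to an integral flow, and divide by $k$. An acyclic integral flow of value $k$ is a sum of $k$ paths, so the result has the required form, and its error on each edge is at most $1/k$ (cf. Lemma 1). The only estimate left is that $D$ errors of size at most $\alpha/k$ add up to at most $\alpha D/k$.

This proves the theorem of [10], with an exponent that is linear rather than quadratic in $\alpha D/\varepsilon$ (cf. Theorem 1). The number of paths is optimal in the worst case (cf. Remark 1).

**Other Related Work.** Flow rounding is a classical form of the integrality theorem for network flows [7]. The cycle argument that we give for it is also standard (see e.g. Kang and Payor [11, Section 3.1]), and so are the facts in the Appendix. Flows split equally over $k$ paths were studied by Baier, Köhler, and Skutella [2]. Bhaskar, Ligett, and Schulman [4] discretize flows for a different design problem on series-parallel networks. Sparse approximation has also been applied to Braess's paradox in bottleneck games [8] and in random networks [9].

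The exhaustive search and the passage from edge errors to path errors come from [10]. Our contribution is the observation that flow rounding can replace the whole probabilistic part of their proof.

## 2 Model, Preliminaries, and Problem Definition

**Instances.** An instance consists of a directed network $G(V,E)$ with $m\ge 2$ edges, possibly parallel, distinct vertices $s$ and $t$, and a latency function $\ell_e(x)=a_ex+b_e$ on each edge, with rational $a_e,b_e\ge 0$. As in [10], the traffic rate is $1$. We write $\alpha=\max_e a_e$, and $\mathcal P\neq\emptyset$ for the set of simple $s$–$t$ paths. A *subnetwork* is obtained by deleting edges while leaving at least one such path.

**Flows.** A *flow* $f$ assigns weights $f_p\ge 0$ of total $1$ to the paths in $\mathcal P$. We set $f_e=\sum_{p\ni e}f_p$ and $\ell_p(f)=\sum_{e\in p}\ell_e(f_e)$. The edges with $f_e>0$ form a subnetwork $G_f$, and $f$ is *acyclic* if $G_f$ has no directed cycle. A flow is *$k$-uniform* if it is obtained by sending $1/k$ along each of $k$ paths, with repetitions allowed.

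An *edge flow of value $r\ge0$* is a vector $x\in\mathbb R_{\ge0}^E$ whose net outflow is $r$ at $s$, $-r$ at $t$, and $0$ elsewhere. If $x$ is integral and has acyclic support, it is a sum of $r$ paths (Lemma 2 in the Appendix).

**Nash Flows.** A flow $f$ on a subnetwork $H$ is an *$\varepsilon$-Nash flow on $H$* if $\ell_p(f)\le\ell_q(f)+\varepsilon$ for all $s$–$t$ paths $p,q$ of $H$ with $f_p>0$. For $\varepsilon=0$, it is a *Nash flow*. Every subnetwork $H$ has a Nash flow, and all used paths in all its Nash flows have the same latency $L(H)$ (see e.g. [13]). This fact is needed to define the problem, and it is the only one we quote without proof.

As in [10], we may take a Nash flow $f$ on $H$ to be acyclic, and every $s$–$t$ path of $G_f$ then has latency $L(H)$ (Lemma 3 in the Appendix).

### 2.1 Problem Definition and Result

A *best subnetwork* $H^B$ minimizes $L(H)$ over all subnetworks $H$. The result to be proved is the following.

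**Theorem (Fotakis, Kaporis, and Spirakis [10, Theorem 3]).** *Suppose that, for constants $d_1,d_2>0$, an instance has at most $m^{d_1}$ paths in $\mathcal P$, each with at most $\log^{d_2}m$ edges. Given $\varepsilon>0$, one can find in time*
$$m^{O(d_1\alpha^2\log^{2d_2+1}(2m)/\varepsilon^2)}$$
*a flow $\tilde f$ such that*

1. *$\tilde f$ is an $\varepsilon$-Nash flow on $G_{\tilde f}$, and*
2. *$\ell_p(\tilde f)\le L(H^B)+\varepsilon/2$ for every $s$–$t$ path $p$ of $G_{\tilde f}$.*

Time bounds of the form $m^{O(\cdot)}$ omit a factor polynomial in the input size. This convention is implicit in [10], where the exponent vanishes for $\alpha=0$.

## 3 Approximating the Best Subnetwork

**Rounding a Flow.** We begin by approximating an acyclic flow by a $k$-uniform one.

**Lemma 1.** *For every acyclic flow $f$ and every integer $k\ge1$, there is a $k$-uniform flow $g$ on $G_f$ with $|g_e-f_e|\le 1/k$ for all edges $e$.*

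*Proof.* Consider the edge flows $x$ of value $k$ with
$$\lfloor kf_e\rfloor\le x_e\le\lceil kf_e\rceil\qquad\text{for all } e\in E. \tag{1}$$
The vector $(kf_e)_{e\in E}$ is one of them. Choose one with the fewest *fractional* edges, that is, edges with $x_e\notin\mathbb Z$.

The net outflow at each vertex is an integer, so no vertex meets exactly one fractional edge. Hence, if there are fractional edges, they contain a cycle when directions are ignored. Going around this cycle, add $\delta$ on the forward edges and subtract $\delta$ on the backward edges, increasing $\delta$ from $0$ until some edge of the cycle becomes integral. This preserves (1) and all net outflows, and contradicts the choice of $x$.

Thus $x$ is integral. By (1) it vanishes outside the acyclic network $G_f$, so it is a sum of $k$ paths of $G_f$. Send $1/k$ along each of them. The resulting flow has $g_e=x_e/k$, and (1) gives the bound. □

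**Searching the Rounded Flows.** We apply Lemma 1 to a Nash flow of $H^B$. The algorithm does not know this flow, but it can try every possible outcome of the rounding.

**Theorem 1.** *Consider an instance with linear latencies of maximum slope $\alpha$, in which every path in $\mathcal P$ has at most $D$ edges. Let $\varepsilon>0$ and $k=\max\{1,\lceil 2\alpha D/\varepsilon\rceil\}$. Then a $k$-uniform flow $\tilde f$ with properties 1 and 2 can be found in time $|\mathcal P|^{k+1}$ times a polynomial in $k$ and the input size.*

*Proof.* Call a $k$-uniform flow $g$ *balanced* if the latencies $\ell_p(g)$ of the $s$–$t$ paths $p$ of $G_g$ differ from each other by at most $\varepsilon$. The algorithm returns a balanced flow $\tilde f$ for which the largest of these latencies is minimum. Every balanced flow has property 1, so it suffices to exhibit one with property 2.

Let $f$ be an acyclic Nash flow on $H^B$, and let $g$ be given by Lemma 1. Each $s$–$t$ path $p$ of $G_g$ lies in $G_f$, so $\ell_p(f)=L(H^B)$. Therefore
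$$|\ell_p(g)-L(H^B)|\;\le\;\sum_{e\in p}a_e\,|g_e-f_e|\;\le\;\frac{\alpha D}{k}\;\le\;\frac{\varepsilon}{2}.$$
Hence $g$ is balanced and has property 2.

For the running time, first list $\mathcal P$ by backtracking from $s$, extending a simple path only if $t$ stays reachable without revisiting a vertex. This explores only prefixes of paths in $\mathcal P$, so it takes polynomial time per path. Then, for each of the $|\mathcal P|^k$ tuples of $k$ paths, form the flow $g$ and scan the list once to find the smallest and largest latency of a path in $G_g$. □

*Proof of the theorem of [10].* Apply Theorem 1 with $D=\log^{d_2}m$, and let $z=2\alpha D/\varepsilon$. If $z\le1$ then $k=1$, and otherwise $k\le 1+z$. So $k\le1+\min\{z,z^2\}$, and the running time is $m^{O(d_1\min\{z,z^2\})}$. Since $z^2=4\alpha^2\log^{2d_2}m/\varepsilon^2$, this is within the required bound. □

Taking $z$ in the minimum instead gives, under the same hypotheses, the running time
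$$m^{O(d_1\alpha\log^{d_2}m/\varepsilon)}.$$

*Remark 1.* The value of $k$ in Theorem 1 cannot be lowered, even if the paths may carry unequal amounts of traffic. Fix $\alpha,\varepsilon>0$ and positive integers $D$ and $j<2\alpha D/\varepsilon$. Let $G$ consist of $N$ internally disjoint $s$–$t$ paths, each with $D$ edges of latency $\alpha x$. Then $L(H^B)\le L(G)=\alpha D/N$. A flow on at most $j$ paths sends at least $1/j$ along one of them, whose latency is then at least $\alpha D/j>\varepsilon/2$. For large $N$, this violates property 2. The example bounds the number of paths, and says nothing about the running time of other algorithms.

*Remark 2.* Linearity enters the proof of Theorem 1 only through the inequality $|\ell_e(x)-\ell_e(y)|\le\alpha|x-y|$. The theorem therefore holds for all non-negative, non-decreasing latencies that are $\alpha$-Lipschitz on $[0,1]$, if $\alpha$ is given and latency evaluations and arithmetic operations count as single steps. On the other hand, Lemma 1 relies on the structure of $s$–$t$ flows, whereas sampling applies to arbitrary families of edge sets.

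## A Basic Properties of Flows

We include proofs of the two textbook facts recalled in Section 2. The original proof also relies on the second one.

**Lemma 2.** *An edge flow $x$ of value $r$ with acyclic support is a non-negative combination, of total weight $r$, of $s$–$t$ paths in its support. If $x$ is integral, the weights can be chosen integral.*

*Proof.* If $x=0$, there is nothing to prove. Otherwise take a maximal directed path in the support. By acyclicity, no edge of the support enters its first vertex or leaves its last. These vertices have positive and negative net outflow respectively, so they are $s$ and $t$. Subtract the smallest $x_e$ on the path from all its edges. This leaves an edge flow with smaller support, integral if $x$ was, and we conclude by induction. □

**Lemma 3.** *Every subnetwork $H$ has an acyclic Nash flow. For every Nash flow $f$ on $H$, all $s$–$t$ paths of $G_f$ have latency $L(H)$.*

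*Proof.* Let $f$ be a Nash flow on $H$, and let $d(v)$ be the distance from $s$ to $v$ in $H$ under the lengths $\ell_e(f_e)$. Each edge $e=(u,v)$ of $G_f$ lies on a shortest $s$–$t$ path, so $\ell_e(f_e)=d(v)-d(u)$. Summing over edges, every $s$–$t$ path of $G_f$ has latency $d(t)=L(H)$, and every directed cycle of $G_f$ has latency $0$.

While the support contains a directed cycle, reduce the flow around it until one of its edges is empty. Only edges of latency $0$ lose flow, and their latency stays $0$ because $\ell_e$ is non-negative and non-decreasing. By Lemma 2, the final edge flow comes from an acyclic flow on $G_f$. No edge latency has changed, so this is a Nash flow on $H$. □
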